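# Stopping Distance of a Bicopter with Bounded Torque and Speed

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how close to a wall a level bicopter can come and still be kept within a box of position and velocity constraints, when its torque is bounded and its thrust magnitude is not. An explicit lower bound on the stopping distance is proved for every controller and every torque limit. The bound is exact for all sufficiently large torque limits, and it is within a factor of 3.2 whenever the box is large enough. At distance $d\to0$ from a side wall, the least safe torque therefore grows as $d^{-2}$, whereas a recent state-transformation controller with fixed gains commands at least order $d^{-4}$. Without the vertical speed limit, the optimal exponent falls from $2$ to $4/3$ for positive thrust and to $1$ for reversible thrust. Finally, for positive thrust, in the limit of small clearance and then small initial speed, continuous dependence on the initial state exactly doubles the worst-case torque.

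***Keywords:*** state constraints, performance limits, multicopter.

## I. Introduction

Multicopters that fly near structures must respect limits on both position and velocity. Since a multicopter has to rotate before it can brake, its torque determines how much of the permitted region it can use. Portella Delgado and Goel [1] enforce both limits on a bicopter by a state transformation and backstepping. Their guarantee is stated for the entire constraint set, provided that the thrust does not vanish, and it places no bound on the inputs.

Input limits have been addressed through optimal control, barrier functions, and viability computations. Time-optimal maneuvers [2] and reachable sets [3] have been computed for planar models with bounded thrust and roll rate, but without speed limits. The maneuvers of [3] switch from minimum to maximum thrust, a pattern that reappears below. Backup barrier functions [4] and escape-aware barriers [5] give sufficient conditions for safety, the latter by crediting no braking during reorientation. The viability kernel of a fully actuated multirotor is approximated numerically in [6]. Topological arguments give necessary conditions for continuous safe feedback to exist [7], [8]. None of these works determines the least clearance that a torque limit and a speed limit together impose.

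This paper bounds that clearance for the model and constraints of [1], and finds it exactly for large torque limits. For a level bicopter that approaches a side wall at a fixed velocity from distance $d\to0$, with unlimited thrust magnitude, the peak torque has the following orders.

| Setting | Peak torque |
|---|---|
| Controller of [1], fixed gains | at least $d^{-4}$ |
| Controller of [1], gains retuned for each $d$ | at least $d^{-3}$ |
| Optimal, constraints of [1] | $d^{-2}$, exact constant |
| Optimal, no vertical speed limit, positive thrust | $d^{-4/3}$, exact constant |
| Optimal, no vertical speed limit, reversible thrust | $d^{-1}$, constant within a factor of 4 |

The approach eliminates the thrust in favor of the vertical velocity. A sharp total variation inequality then shows that no oscillation of roll and thrust improves on a single full-torque roll. The main contributions are the resulting stopping law, the exponents without the speed limit, and the asymptotic factor of two paid for continuity at low speed with positive thrust. The lower bounds apply to feedback and open-loop control alike. The upper bounds are established by planned maneuvers.

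Section II states the model and the objective. Section III proves the bounds, Section IV compares them with the controller of [1], and Section V lists what remains open.

## II. Bicopter Dynamics

With $f\triangleq F/m$, the model of [1] is

$$
\ddot r=f\,n(\theta)-g\hat\jmath,\qquad J\ddot\theta=M,\qquad n(\theta)\triangleq(-\sin\theta,\cos\theta), \tag{1}
$$

where $r=(r_1,r_2)$ is the position, $\theta$ is the roll angle, $F$ is the total thrust, $M$ is the torque, and $\hat\jmath=(0,1)$. The inputs $\ddot F$ and $M$ are independent, measurable, and locally bounded. The safe set is

$$
\mathcal S\triangleq\{(r,\dot r):\ |r_1|<L,\ |r_2|<H,\ |\dot r_1|<a,\ |\dot r_2|<b\}.
$$

We add the torque limit $|M|\le J\alpha$ and consider two thrust classes. In **class R**, $F$ may have either sign. In **class P**, $F>0$. The controller of [1] is singular at $F=0$, so solutions that start with $F>0$ keep that sign for as long as it is defined.

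A state is *level* if $\theta\in2\pi\mathbb Z$, $\dot\theta=0$, $F=mg$, and $\dot F=0$. All initial states are level, with $\theta(0)=0$. A *recovery* is a solution that obeys the torque limit, remains in $\mathcal S$, and converges to level hover at a given waypoint $r_{\rm d}$ inside the position box.

Fix $0<v<a$ and $|w|<b$. For $0<d<2L$, let $\xi_d$ be the level state with $r=(L-d,0)$ and $\dot r=(v,w)$. The objective is to find, in each class, the *stopping distance*

$$
d^*(\alpha)\triangleq\inf\{d:\ \xi_d\text{ has a recovery}\},
$$

where $\inf\emptyset=\infty$. Throughout, $z_\pm\triangleq\max(\pm z,0)$ and

$$
\bar\theta(t)\triangleq\frac{\alpha t^2}{2},\qquad \tau(t)\triangleq\tan\bar\theta(t),\qquad t_{\rm q}\triangleq\sqrt{\pi/\alpha},\qquad t_{\rm h}\triangleq\sqrt{2\pi/\alpha}.
$$

The total variation of $\theta$ on $[0,t]$ is at most $\bar\theta(t)$. Thus $t_{\rm q}$ and $t_{\rm h}$ are the least times for a quarter turn and a half turn.

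## III. Torque-Limited Safe Control

This section first derives a candidate stopping distance $D$, then constructs maneuvers, and finally proves the bounds.

### A. State Transformation

Define the vertical impulse

$$
N(t)\triangleq\dot r_2(t)-w+gt=\int_0^t f\cos\theta .
$$

For $t<t_{\rm q}$ we have $|\theta|<\pi/2$, so (1) gives $\ddot r_1=-\dot N\tan\theta$. Hence every recovery from $\xi_d$ satisfies, for each $T<t_{\rm q}$,

$$
d>r_1(T)-r_1(0)=vT-\int_0^T h\dot N\,dt,\qquad h(t)\triangleq(T-t)\tan\theta(t). \tag{2}
$$

On $[0,T]$, the speed limit and the thrust class imply $N^-\le N\le N^+$, where

$$
N^+(t)\triangleq gt+b-w,\qquad
N^-(t)\triangleq\begin{cases}gt-b-w,&\text{class R},\\ (gt-b-w)_+,&\text{class P}.\end{cases} \tag{3}
$$

Next, define

$$
\bar h(t)\triangleq(T-t)\tau(t),\qquad \Lambda(s)\triangleq s+\frac{\tau(s)}{\dot\tau(s)}=s+\frac{\sin(\alpha s^2)}{2\alpha s}.
$$

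**Proposition III.1.** There is a unique $s_{\rm c}\in(0,t_{\rm q})$ with $\Lambda(s_{\rm c})=t_{\rm q}$, and $\Lambda$ increases from $0$ to $t_{\rm q}$ on $(0,s_{\rm c})$. If $0<s<s_{\rm c}$ and $T=\Lambda(s)$, then $s<T\le3s/2$, and $\bar h$ increases on $[0,s]$ and decreases on $[s,T]$.

*Proof.* The derivative

$$
\dot\Lambda=2\cos^2\bar\theta\,\Big(1-\frac{\tan\bar\theta}{4\bar\theta}\Big)
$$

changes sign once on $(0,t_{\rm q})$, from positive to negative. Since $\Lambda(0^+)=0$ and $\Lambda(t_{\rm q})=t_{\rm q}$, the first claim follows, and $\Lambda>t_{\rm q}$ on $(s_{\rm c},t_{\rm q})$. The other claims follow from $0<\sin z\le z$ on $(0,\pi)$ and $\dot{\bar h}=\dot\tau\,(T-\Lambda)$. ∎

The angle $\theta_{\rm c}\triangleq\bar\theta(s_{\rm c})\approx1.306$ is independent of $\alpha$. It is the root in $(0,\pi/2)$ of $\theta\,(1+\sin(2\theta)/(4\theta))^2=\pi/2$.

With reversible thrust, the bicopter can rock from side to side and brake on every swing. The next result shows that this brings no advantage.

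**Proposition III.2.** Let $0<s<s_{\rm c}$ and $T=\Lambda(s)$. If $\theta(0)=\dot\theta(0)=0$ and $|\ddot\theta|\le\alpha$, then

$$
\int_0^T|\dot h|\,dt\le2\bar h(s).
$$

*Proof.* Let $\phi(t)$ and $\psi(t)$ be the total increase and the total decrease of $|\theta|$ on $[0,t]$. Then $\phi-\psi=|\theta|$ and $\phi+\psi=\int_0^t|\dot\theta|$. Thus $\phi$ is the larger, and $\psi$ the smaller, of the two integrals $\int_0^t\dot\theta_\pm$.

Let $t_\pm(t)$ be the time spent in $[0,t]$ with $\pm\dot\theta>0$. Then $\dot\theta_\pm\le\alpha t_\pm$, and therefore $\int_0^t\dot\theta_\pm\le\alpha t_\pm^2/2$. Also, $\frac{d}{dt}(\dot\theta_\pm)^2\le2\alpha\dot\theta_\pm$ almost everywhere. With $\ell(z)\triangleq\sqrt{2z/\alpha}$, these facts yield

$$
t\ge\ell(\phi)+\ell(\psi),\qquad|\dot\theta|\le\alpha\,\ell(\phi). \tag{4}
$$

Wherever $|h|$ has a positive derivative, $\dot\phi=|\dot\theta|>0$ and

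$$
\frac{d|h|}{dt}=\dot\phi\,\sec^2\theta\,\Big(T-t-\frac{\sin2|\theta|}{2|\dot\theta|}\Big).
$$

Since $\sin2|\theta|\ge\max(0,\ \sin2\phi-2\psi)$ and $\psi\le\phi$, it follows from (4) that

$$
t+\frac{\sin2|\theta|}{2|\dot\theta|}
\ge\ell(\phi)+\frac{\sin2\phi}{2\alpha\ell(\phi)}+\ell(\psi)-\frac{\ell(\psi)^2}{2\ell(\phi)}
\ge\Lambda(\ell(\phi)).
$$

Using $|\theta|\le\phi\le\bar\theta(T)<\pi/2$, we obtain, almost everywhere,

$$
\Big(\frac{d|h|}{dt}\Big)_+\le\dot\phi\,\Big[\sec^2\phi\,\big(T-\Lambda(\ell(\phi))\big)\Big]_+ .
$$

The expression in brackets is the derivative of $\bar h\circ\ell$ at $\phi$. By Proposition III.1, the total increase of $|h|$ is therefore at most $\bar h(s)$. Since $h(0)=h(T)=0$, the total variation of $h$ is twice this increase. ∎

For $0<s<s_{\rm c}$ and $T=\Lambda(s)$, consider the profile that follows $N^-$ before $s$ and $N^+$ from $s$ to $T$. Its derivative on $(0,T]$ is the positive measure

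$$
\nu\triangleq\Delta\,\delta_s+g\,\mathbf 1_{[s_0,T]}\,dt,
$$

where $\delta_s$ is a unit impulse at $s$ and

$$
\begin{aligned}
&s_0=0, &&\Delta=2b &&\text{in class R},\\
&s_0=\min\{s,(b+w)/g\}, &&\Delta=b-w+gs_0 &&\text{in class P}.
\end{aligned}
$$

**Proposition III.3.** Exactly one $s\in(0,s_{\rm c})$ satisfies

$$
\Delta\,\tau(s)+g\int_{s_0}^{\Lambda(s)}\tau\,dt=v, \tag{5}
$$

and this $s$ depends continuously on $b$.

*Proof.* The left side is continuous in $(s,b)$. In both classes, its derivative in $s$ is $\Delta\dot\tau(s)+g\tau(\Lambda(s))\dot\Lambda(s)>0$. It tends to $0$ as $s\to0$. It tends to $\infty$ as $s\to s_{\rm c}$, because $\tau$ is not integrable at $t_{\rm q}$. ∎

Through Section III-C, $s$ denotes this solution and $T=\Lambda(s)$. Define

$$
D\triangleq\Delta\,s\,\tau(s)+g\int_{s_0}^{T}t\,\tau(t)\,dt. \tag{6}
$$

Then $\int\tau\,d\nu=v$ and $\int t\tau\,d\nu=D$, and thus

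$$
\int\bar h\,d\nu=vT-D,\qquad \tfrac23vT\le D<vt_{\rm q}. \tag{7}
$$

For the lower estimate, note that $s\ge2T/3$. Moreover, $\int_{s_0}^T(t-2T/3)\,\tau\,dt\ge0$, because $\tau(t)/t$ increases and $\int_{s_0}^T(t-2T/3)\,t\,dt\ge0$.

### B. Maneuver Synthesis

The first two propositions use standard tools, namely flatness [9] and smoothing of impulses.

**Proposition III.4.** Let $K$ be a compact subset of the position box. Every level state with position in $K$ and sufficiently small velocity has a recovery in class P that depends continuously on the state.

*Proof.* Let $\chi$ be a smooth step with values in $[0,1]$, equal to $0$ near $0$ and to $1$ on $[1,\infty)$. From position $p$ and velocity $u$, set

$$
r(t)=(1-\chi(t/R))(p+tu)+\chi(t/R)\,r_{\rm d},
$$

and determine $f$ and $\theta$ from $f\,n(\theta)=\ddot r+g\hat\jmath$. For $u=0$, the path is a segment in the box, and its first four derivatives tend to zero uniformly as $R\to\infty$. All constraints thus hold strictly for some $R$, uniformly in $p\in K$. With this $R$, they persist for small $u$. ∎

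An *ideal maneuver* is a solution of (1) on a finite interval $[0,t_{\rm f}]$ with the following properties.

- The roll satisfies $|\ddot\theta|\le\alpha$ and goes from rest at $0$ to rest in $2\pi\mathbb Z$.
- The thrust $f\,dt$ is replaced by a measure $\mu$ consisting of a bounded density and finitely many impulses.
- The pair $(r,\dot r)$, including its initial value, stays in a compact subset of $\mathcal S$, and the final velocity is zero.

**Proposition III.5.** A level state that has an ideal maneuver has a recovery, which is in class P if $\mu\ge0$. Suppose that a compact set of states has ideal maneuvers with a common roll history, and that their thrusts consist of impulses at fixed times with sizes continuous in the state. Then the recoveries can be chosen continuously.

*Proof.* Outside $[0,t_{\rm f}]$, extend $\theta$ by constants and $\mu$ by $g\,dt$, so that the ideal velocity $V$ is constant on each side. Let $\rho_\epsilon$ be a smooth probability density supported in $(0,\epsilon)$. Keep the roll history and apply

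$$
f=(1-\epsilon)\,\rho_\epsilon*\mu+\epsilon g .
$$

This thrust is smooth, equals $g$ outside $(0,t_{\rm f}+\epsilon)$, and is positive if $\mu\ge0$.

The resulting velocity agrees with $\rho_\epsilon*V$ at $t=0$. The difference of their derivatives is

$$
\int\rho_\epsilon(t-t')\,[n(\theta(t))-n(\theta(t'))]\,\mu(dt')+\epsilon\,(g-\rho_\epsilon*\mu)\,n(\theta),
$$

whose $L^1$ norm is $O(\epsilon)$. The velocity is therefore within $O(\epsilon)$ of the convex hull of the values of $V$, and the position is within $O(\epsilon)$ of the ideal position.

For small $\epsilon$, the solution is safe and reaches a level state with velocity $O(\epsilon)$, to which Proposition III.4 applies. For a compact family, one $\epsilon$ serves all states, and each step is continuous in the state. ∎

Define the *flip* by $\ddot\theta=\alpha$ on $[0,t_{\rm h}]$ and $\ddot\theta=-\alpha$ on $[t_{\rm h},2t_{\rm h}]$. It passes through $\pi$ at $t_{\rm h}$ and stops at $2\pi$.

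**Proposition III.6.** If $gt_{\rm h}<b$ and $2bt_{\rm h}<H$, then $\xi_d$ has a recovery whenever $D<d<2L$.

*Proof.* Use the flip with $\mu=(\sec\bar\theta)\,\nu$ on $(0,T]$. In class R, add the impulse $-(b+w)$ at $t=0$. Then $N=N^-$ on $(0,s)$ and $N=N^+$ on $[s,T]$. The horizontal velocity decreases from $v$ to $0$, and the horizontal travel is $D$ by (7).

Switch off the thrust at $T$. At $t_{\rm h}$, the bicopter is inverted and climbs at speed $b-g(t_{\rm h}-T)>0$, which a positive impulse cancels. The impulse $gt_{\rm h}$ at $2t_{\rm h}$ brings it to rest. Throughout, $|\dot r_2|\le b$ and $|r_2|\le2bt_{\rm h}<H$.

To make the speed inequality strict, carry out the construction with a slightly smaller $b$. The travel remains below $d$ by Proposition III.3, and Proposition III.5 applies. ∎

**Proposition III.7.** If $2bt_{\rm h}+b^2/(2g)<H$, then $\xi_d$ has a recovery whenever $3.2D\le d<2L$.

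*Proof.* For $0<u\le T/\sqrt2$, let $\ddot\theta$ equal $\alpha,-\alpha,\alpha$ on $[0,u]$, $[u,3u]$, $[3u,4u]$, respectively. The roll peaks at $\alpha u^2\le\bar\theta(T)$ and returns to zero. Choose the thrust so that $N=N^-$ on $(0,2u)$ and $N=N^+$ on $[2u,4u]$. The horizontal speed removed, $C(u)\triangleq\int\tan\theta\,dN$, is continuous and tends to $0$ as $u\to0$.

We claim that $C(T/\sqrt2)\ge v$. For this $u$ and $0<z<\tau(T)$, write

$$
\{\tan\theta>z\}=(t_1',t_2'),\qquad\{t\le T:\tau(t)>z\}=(t_1,T].
$$

Then $t_2'\ge2u>T$. Also $t_2'-t_1'\ge T-t_1$, since $\dot\theta\le\sqrt{2\alpha\theta}$ during the rise, with equality for $\bar\theta$. By (3),

$$
N^+(t_2')-N^-(t_1')\ge N^+(T)-N^-(t_1)\ge\nu((t_1,T]).
$$

Integration over $z$ proves the claim.

Now choose $u$ with $C(u)=v$. The horizontal velocity decreases from $v$ to $0$. On $(2u,4u]$, the braking density $g\tan\theta$ decreases, so its mean time is at most $3u$. By (7), the travel is

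$$
\int t\tan\theta\,dN\le3uv\le\frac{9}{2\sqrt2}\,D<3.2D .
$$

The bicopter is then level with velocity $(0,b)$, and zero thrust for a time $b/g$ brings it to rest. Throughout, $|r_2|\le4ub+b^2/(2g)<H$. Reduce $b$ slightly and apply Proposition III.5. ∎

### C. Stopping Distance Analysis

**Theorem 1.** Consider either thrust class, and let $D$ be given by (5)–(6).

1. For every $\alpha>0$, a recovery from $\xi_d$ requires $d>D$.
2. If $2bt_{\rm h}+b^2/(2g)<H$ and $3.2D<2L$, then $D\le d^*\le3.2D$.
3. If $gt_{\rm h}<b$, $2bt_{\rm h}<H$, and $D<2L$, then $\xi_d$ has a recovery if and only if $d>D$. These conditions hold for all sufficiently large $\alpha$.
4. Let $\beta=2b$ in class R and $\beta=b-w$ in class P, and let $\vartheta=\min\{\arctan(v/\beta),\theta_{\rm c}\}$. Then

$$
\lim_{\alpha\to\infty}\sqrt\alpha\,d^*(\alpha)=\sqrt{2\vartheta}\,\beta\tan\vartheta+\sqrt\pi\,(v-\beta\tan\vartheta). \tag{8}
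$$

*Proof.* In class R, integration by parts, $h\le\bar h$, and Proposition III.2 give

$$
\int_0^Th\dot N=g\int_0^Th-\int_0^T\dot h\,\dot r_2\le g\int_0^T\bar h+2b\,\bar h(s)=\int\bar h\,d\nu .
$$

In class P, $\dot N>0$, so Proposition III.1 and (3) give

$$
\int_0^Th\dot N\le\int_0^T\bar h\dot N=-\int_0^T\dot{\bar h}N
\le-\int_0^s\dot{\bar h}N^--\int_s^T\dot{\bar h}N^+=\int\bar h\,d\nu .
$$

In both cases, (2) and (7) yield $d>D$. Parts 2 and 3 now follow from Propositions III.7 and III.6, together with $D<vt_{\rm q}$.

As $\alpha\to\infty$, we have $\Delta\to\beta$. For fixed $\epsilon>0$, the density $g\tau$ has mass $O(\alpha^{-1/2})$ on $[0,(1-\epsilon)t_{\rm q}]$. Consider a subsequence along which $\bar\theta(s)\to\vartheta'\in[0,\theta_{\rm c}]$.

If $\vartheta'<\theta_{\rm c}$, then $T/t_{\rm q}$ stays away from $1$, and (5) gives $v=\beta\tan\vartheta'$. If $\vartheta'=\theta_{\rm c}$, then (5) gives $v\ge\beta\tan\theta_{\rm c}$, and the remaining mass concentrates at $t/t_{\rm q}=1$. Either way, $\vartheta'=\vartheta$, and (6) gives (8). ∎

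**Remark 1.** If $v\le\beta\tan\theta_{\rm c}\approx3.7\beta$, then the infimal peak torque of a recovery from $\xi_d$ is

$$
(1+o(1))\,\frac{2Jv^2}{d^2}\arctan\frac v\beta\qquad(d\to0). \tag{9}
$$

The limiting maneuver rolls at full torque and stops with one burst of thrust, which spends the whole vertical speed reserve $\beta$. Above this speed threshold, it fires twice, at $\theta_{\rm c}$ and at $\pi/2$.

**Remark 2.** Part 1 uses only safety on $[0,T]$, and it remains valid under any further actuator limits. The maneuvers, in contrast, use the freedom of the model in [1]. Their thrust is large, and their individual rotor forces may be negative.

**Remark 3.** In class P, Theorem 1 also holds for a spatial multicopter with inertia $\operatorname{diag}(J,J,J_3)$ and $(M_1^2+M_2^2)^{1/2}\le J\alpha$, started from the same planar state. The gyroscopic terms cancel in $\frac{d}{dt}(\omega_1^2+\omega_2^2)$, so the tilt is at most $\bar\theta(t)$. The deceleration is then at most $\tau\dot N$, which is all that the lower bound uses. The planar maneuvers remain available.

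### D. Effect of the Speed Limit

**Theorem 2.** Let $b=\infty$, with all other constraints unchanged. As $\alpha\to\infty$, in class P,

$$
d^*=(1+o(1))\,(8\pi)^{1/4}\,v^{3/2}H^{-1/2}\,\alpha^{-3/4},
$$

and in class R,

$$
(1-o(1))\,\frac{v^2}{8H\alpha}\le d^*\le\frac{v^2}{2H\alpha}.
$$

*Proof. Class P, lower bound.* Let $T=c\,\alpha^{-3/4}$ with $c>0$ fixed. Fix $\epsilon\in(0,\pi/2)$ and set $t_*=\sqrt{2(\pi-\epsilon)/\alpha}$.

The function $N$ increases until $|\theta|$ first reaches $\pi/2$. If this happens before $t_*$, then $\theta$ stays within $\pi/2-\epsilon$ of that angle until $t_*$. On this last interval, $\sin\theta$ keeps its sign and $|\sin\theta|\ge\sin\epsilon$. The horizontal speed limit therefore bounds the integral of $f$ over it by $2a/\sin\epsilon$.

Consequently, $\dot r_2\ge N(T)-O(1)$ on $[T,t_*]$, and $\dot r_2\ge-O(1)$ on $[0,T]$. Since $r_2(t_*)<H$ and $T=o(t_*)$, we obtain $N(T)\le(1+o(1))H/t_*$. As $\epsilon$ is arbitrary, $t_*$ may be replaced by $t_{\rm h}$. Since $\max\bar h=(1+o(1))\,2\alpha T^3/27$, inequality (2) gives

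$$
d>vT-N(T)\max\bar h\ge\Big(vc-\frac{2Hc^3}{27\sqrt{2\pi}}-o(1)\Big)\alpha^{-3/4}.
$$

The choice $c^2=9v\sqrt{2\pi}/(2H)$ yields the stated constant.

*Class P, upper bound.* Fix $0<H'<H$ and let $W=H'/t_{\rm h}$. During the flip, apply the impulse $W\sec\bar\theta(s)$ at the time $s<t_{\rm q}$ with $\tau(s)=v/W$. The horizontal motion stops after a distance

$$
vs\le v\sqrt{2v/(\alpha W)}=(8\pi)^{1/4}v^{3/2}H'^{-1/2}\alpha^{-3/4}.
$$

For large $\alpha$, positive impulses at $t_{\rm h}$ and $2t_{\rm h}$ cancel the vertical velocity, and $|r_2|\le H'+o(1)$. Apply Proposition III.5 and let $H'\to H$.

*Class R, lower bound.* Let $T=v/(4H\alpha)$ and $q=\tan\theta$. On $[0,T]$, we have $\theta=O(1/\alpha)$ and $\dot\theta=O(1)$, so $|\ddot q|\le(1+o(1))\alpha$. Since $\ddot h=(T-t)\ddot q-2\dot q$, two integrations by parts give

$$
\int_0^Th\dot N=g\int_0^Th+q(T)r_2(T)+\int_0^T\ddot h\,r_2\le\Big(\frac12+\frac32+o(1)\Big)H\alpha T^2 .
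$$

Substitution in (2) proves the bound.

*Class R, upper bound.* The construction is an instance of vibrational control [10]. Fix $0<A<\alpha$ and $0<H'<H$. Let $\Psi$ be smooth and periodic, with $|\Psi''|\le1$ and with the mean $\kappa$ of $(\Psi'')^2$ close to $1$. Let $\chi$ be a smooth bump supported in $(0,\infty)$, with $0\le\chi\le1$ and $AH'\kappa\int\chi^2=v$. Let $y_0$ be smooth, compactly supported, equal to $wt$ near $0$, and smaller than $H-H'$ in magnitude. Set

$$
\tan\theta=A\Omega^{-2}\chi(t)\Psi(\Omega t),\qquad r_2=y_0(t)+H'\chi(t)\Psi''(\Omega t),\qquad f=\frac{g+\ddot r_2}{\cos\theta}.
$$

As $\Omega\to\infty$, we have $|\ddot\theta|\le A+O(1/\Omega)$ and

$$
\ddot r_1=-AH'\chi^2\,(\Psi\Psi'''')(\Omega t)+O(1/\Omega).
$$

The mean of $\Psi\Psi''''$ is $\kappa$, so $\dot r_1\to v-AH'\kappa\int_0^t\chi^2$ uniformly. The maneuver ends level with velocity $o(1)$, and Proposition III.4 applies.

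As $\chi$ approaches the indicator of $[0,v/(AH'\kappa)]$, the limiting travel approaches $v^2/(2AH'\kappa)$. Finally, let $A\to\alpha$, $H'\to H$, and $\kappa\to1$. ∎

A recovery remains a recovery when $\alpha$ increases, and each construction works for every $d<2L$ that exceeds its travel. Inverting Theorem 2 therefore gives the torque orders $d^{-4/3}$ and $d^{-1}$.

### E. Effect of Continuity

We now restore $b<\infty$ and consider all four sides of the box in class P. For $0<\sigma<\min(a,b)$ and $0<d<\min(L,H)$, let $\mathcal K_d$ be the set of level initial states with

$$
|r_1|\le L-d,\qquad|r_2|\le H-d,\qquad|\dot r_1|,|\dot r_2|\le\sigma .
$$

Let $d_{\rm any}$ be the infimum of those $d$ for which every state in $\mathcal K_d$ has a recovery. Define $d_{\rm cont}$ in the same way, requiring the recoveries to be jointly continuous in time and in the initial state. Solutions under any locally Lipschitz feedback have this continuity.

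**Theorem 3.** In class P, the following statements hold.

1. For all $\alpha$ and $\sigma$,
$$d_{\rm any}\ge\sigma t_{\rm q}-gt_{\rm q}^2/2,\qquad d_{\rm cont}\ge\sigma t_{\rm h}-gt_{\rm h}^2/2 .$$
2. For every $\sigma$ and all sufficiently large $\alpha$, $d_{\rm cont}\le1.3\,\sigma t_{\rm h}$.
3. For every $\eta>0$, every sufficiently small $\sigma$, and all sufficiently large $\alpha$ (depending on $\eta$ and $\sigma$),
$$d_{\rm any}\le(1+\eta)\sigma t_{\rm q},\qquad d_{\rm cont}\le(1+\eta)\sigma t_{\rm h}.$$

Thus, as $\alpha\to\infty$ and then $\sigma\to0$, the worst-case torque for clearance $d$ is asymptotically $\pi J\sigma^2/d^2$ without continuity and $2\pi J\sigma^2/d^2$ with it.

*Proof. Part 1.* The thrust has no downward component before $t_{\rm q}$. A state that climbs at speed $\sigma$ from height $H-d$ gives the first bound.

Suppose that continuous recoveries exist for some $d<\sigma t_{\rm h}-gt_{\rm h}^2/2$. Choose $T<t_{\rm h}$ with $d<\sigma T-gT^2/2$. For $z$ on the boundary of $[-1,1]^2$, start from $r=((L-d)z_1,(H-d)z_2)$ and $\dot r=\sigma z$, and define

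$$
I(z)\triangleq\int_0^T(T-t)f\,n(\theta)\,dt=r(T)-r(0)-\sigma Tz+\tfrac12gT^2\hat\jmath .
$$

If $|z_i|=1$, then safety gives $z_iI_i(z)<d-\sigma T+gT^2/2<0$. The segment from $I(z)$ to $-z$ therefore avoids the origin, and $I$ has winding number $1$.

On the other hand, the range of $\theta$ on $[0,T]$ is an interval of length less than $\pi$. Its midpoint $\theta_{\rm m}(z)$ is a continuous real function, and $f>0$ implies $I(z)\cdot n(\theta_{\rm m}(z))>0$. Hence $I$ has the winding number of $n\circ\theta_{\rm m}$, which is $0$. This is a contradiction.

*Parts 2 and 3, continuous recoveries.* Let the initial velocity be $(v_1,v_2)$. For $\epsilon\in(0,\pi/2]$ and $\lambda\in[0,1]$, set $c=(v_2)_-+(v_1)_-\cot\epsilon$. Use the flip with the following nonnegative impulses and no other thrust.

| Roll angle | $0$ | $\pi/2$ | $\pi$ | $\pi+\epsilon$ | $2\pi$ |
|---|---|---|---|---|---|
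| Impulse | $\lambda c$ | $(v_1)_+$ | $(v_2)_+$ | $(v_1)_-/\sin\epsilon$ | $(1-\lambda)c+2gt_{\rm h}$ |

The final velocity is zero. The horizontal speed is at most $\sigma$ and vanishes after the fourth impulse. If $\lambda=1$, then $\dot r_2\ge-gt$, so the descent is at most $2gt_{\rm h}^2=o(t_{\rm h})$. If $\lambda=0$, then the climb is at most $\sigma t_{\rm h}$.

For part 2, take $\epsilon=\pi/2$ and $\lambda=1$. Then $-2gt_{\rm h}\le\dot r_2\le\sigma$, and the climb ends by $t_{\rm h}$. The horizontal motion ends by $2t_{\rm h}-t_{\rm q}<1.3t_{\rm h}$, so Proposition III.5 applies for large $\alpha$.

For part 3, choose $\epsilon$ so small that the flip reaches $\pi+\epsilon$ before $(1+\eta)t_{\rm h}$ and $\pi/2+\epsilon$ before $(1+\eta)t_{\rm q}$. Require $\sigma(1+\cot\epsilon)<\min(a,b)$. Let $\lambda$ depend continuously on $r_2(0)$, with $\lambda=1$ below $-H/2$ and $\lambda=0$ above $H/2$.

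Then $|\dot r_2|\le\sigma(1+\cot\epsilon)+2gt_{\rm h}<b$ for large $\alpha$, and every displacement is $O(t_{\rm h})$. Only states with $\lambda=1$ can approach the floor, and only states with $\lambda=0$ can approach the ceiling. The estimates above and Proposition III.5 give the bound on $d_{\rm cont}$.

*Part 3, arbitrary recoveries.* By mirroring the ideal maneuver, we may assume that $r_1(0)\ge0$. Use the flip with the following impulses.

| Roll angle | $0$ | $\pi/2$ | $\pi/2+\epsilon$ | $3\pi/2$ | $2\pi$ |
|---|---|---|---|---|---|
| Impulse | $(v_2)_-$ | $(v_1)_+$ | $(v_2)_+/\sin\epsilon$ | $(v_1)_-+(v_2)_+\cot\epsilon$ | $2gt_{\rm h}$ |

The final velocity is zero, $|\dot r_1|\le\sigma(1+\cot\epsilon)$, and $-2gt_{\rm h}\le\dot r_2\le\sigma$. The rightward and upward displacements are less than $(1+\eta)\sigma t_{\rm q}$. The descent is $o(t_{\rm q})$, and the leftward displacement is $O(t_{\rm q})$, which is less than $L$ for large $\alpha$. Proposition III.5 completes the proof. ∎

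## IV. Numerical Comparison

The Appendix shows that, for $d\le\min(L/2,\ L-r_{{\rm d}1})$ and all admissible gains, the controller of [1] commands at $\xi_d$ the torque

$$
M(0)\ge\frac{JL^2v^2(a^2-v^2)}{2g}\Big(\frac{k_2v}{d^4}+\frac{8}{9d^3}\Big), \tag{10}
$$

where $k_2>0$ is one of its gains. The second term is independent of the gains, so no retuning reaches the optimal order $d^{-2}$.

Consider the values used in [1], namely $J=0.2$, $L=7$, $H=5$, $a=b=0.5$ in SI units, and $k_2=1$. Let $v=0.4$, $w=0$, and $g=9.81$. Part 2 of Theorem 1 applies to every torque limit above $0.051$ N·m. At $1$ N·m, equations (5)–(6) give $D\approx0.094$ m in class R, so the stopping distance lies between $0.09$ m and $0.31$ m.

Because $b$ is small, the sufficient conditions for exactness in part 3 require a large torque limit, about $484$ N·m. Formula (9) has the leading term $0.024/d^2$ in class R and $0.043/d^2$ in class P, whereas (10) exceeds $0.0028/d^4$. At $d=15$ mm, a limit of $500$ N·m suffices, since $D<vt_{\rm q}<15$ mm. From the same state, the controller of [1] commands more than $5\times10^4$ N·m.

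## V. Conclusions

This paper derived a lower bound on the stopping distance of a level, speed-limited bicopter. With unlimited thrust magnitude, the bound is exact for large torque limits. Near a side wall, the torque demanded in [1] can be reduced to order $d^{-2}$ and no further, and the vertical speed limit is responsible for this exponent. For positive thrust, low initial speed, and vanishing clearance, continuity costs an additional factor of two in the worst case over the box.

Three questions remain open: the exact stopping distance outside the range of part 3 of Theorem 1, the exact class R constant in Theorem 2, and whether a smooth static feedback attains the bound on $d_{\rm cont}$.

## Appendix

### A. Initial torque of the controller of [1]

Let $z=L\operatorname{atanh}(r_1/L)$, let $z_{\rm d}$ be its value at the waypoint, and define

$$
c(r_1)\triangleq\frac{dz}{dr_1}=\frac L2\Big(\frac1{L-r_1}+\frac1{L+r_1}\Big),\qquad Q\triangleq\frac1{c\,(a^2-\dot r_1^2)}.
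$$

The gains of [1] are positive and satisfy $k_1k_2=1$. The horizontal components of its error variables are therefore

$$
e_1=z-z_{\rm d},\qquad e_3=Q\ddot r_1+k_2\dot z+e_1,\qquad e_4=\dot z+\dot e_3+k_3e_3 .
$$

With all derivatives evaluated exactly, as its Lyapunov analysis requires, the control law imposes $\dot e_4=-e_3-k_4e_4$.

At $\xi_d$, we have $\ddot r_1=r_1^{(3)}=0$ and $r_1^{(4)}=-gM/J$. Thus $\dot z=cv$, $\ddot z=c'v^2$, and $z^{(3)}=c''v^3$, and the closed-loop equation becomes

$$
\frac{gQ}{J}\,M(0)=k_2c''v^3+2c'v^2+k_3\dot e_3+e_3+k_4e_4 .
$$

For $d\le L/2$,

$$
c\ge\frac L{2d},\qquad c'\ge\frac{4L}{9d^2},\qquad c''\ge\frac L{d^3}.
$$

If also $d\le L-r_{{\rm d}1}$, then $e_1\ge0$. Hence $e_3=k_2\dot z+e_1$, $\dot e_3=k_2\ddot z+\dot z$, and $e_4$ are positive. Dropping these three terms yields (10).
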